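\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{Uniqueness, Brownian structure and marginal stability of the full replica symmetry breaking solution of the Ising spin glass on random regular graphs}
\author{Claude}
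\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the physical variational problem of the $\pm J$ spin glass on sparse random graphs, in zero field and at every positive temperature. For every degree, we prove that the optimal order parameter is driven by Brownian motion and has a deterministic Parisi function. This establishes Concetti's martingale ansatz in its weak formulation. For cubic graphs, for regular graphs of even degree and for the Viana--Bray model, we prove that the optimal order parameter is unique and is the only stable solution of the cavity equation. For these models it is also marginally stable at every temperature below the critical one, as conjectured by Parisi: the mean square spin correlation inside a pure state, summed over a sphere of radius $n$, stays between two positive constants. The proofs rest on the reflection positivity of the hierarchical cavity recursion.
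\end{abstract}

\section{Introduction}

The Parisi solution of the Sherrington--Kirkpatrick model \cite{MPV} owes much of its power to three facts. The variational problem has exactly one solution \cite{AC}. The local field of this solution is a diffusion. Below the critical temperature, replica symmetry breaking (RSB) is continuous \cite{Lopatto}, so that the stability condition of de Almeida and Thouless \cite{AT} holds with equality.

Much less is known on sparse graphs. The finite-step RSB scheme of M\'ezard and Parisi \cite{MP} gives bounds on the free energy \cite{FL,PT,LO}. For Poisson degrees, the infimum of these bounds was recently proved to be exact \cite{OpenAI,Pan1}, and the spin distributions of suitably perturbed models lie in the closure of the finite-step ones \cite{Pan2}. These results do not describe the optimal point of that closure. A cavity field is now a sum of a few terms, so there is no evident central limit theorem, and the field could evolve along the hierarchy by jumps. Predictions of continuous breaking come from expansions, for instance near the critical point \cite{Mottishaw}. Parisi \cite[Appendix]{Parisi} conjectured that stability forces the breaking to be continuous, and that the stability condition is then saturated.

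Concetti \cite{C1,C2} proposed to describe the full-RSB order parameter by a Wiener functional $m$ and a deterministic Parisi function $x$. His functional contains two auxiliary variational problems, which he solved by a backward stochastic differential equation (BSDE). The \emph{physical} problem, the minimization over $(m,x)$, was left open, and the choice of Brownian noise was an ansatz.

We obtain three results on the physical problem.
\begin{itemize}
\item \emph{Brownian structure} (Theorem \ref{thm:brown}). For every degree, every solution of the cavity equation on an arbitrary filtered space is driven by Brownian motion, with a deterministic Parisi function. The minimum is attained by such a solution.
\item \emph{Uniqueness} (Theorem \ref{thm:unique}). For degree three, even degrees and Poisson degrees, the minimizer is unique, and it is the only stable solution of the cavity equation.
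\item \emph{Marginal stability} (Theorem \ref{thm:marginal}). For the same models, the de Almeida--Thouless condition is saturated throughout the spin glass phase. For every degree the condition holds, and it is saturated whenever the overlap approaches its largest value continuously.
\end{itemize}
The first result is proved in the weak sense: the filtration may be larger than that of the driving Brownian motions. Uniqueness and unconditional marginality are not proved for odd degrees $d\ge5$.

The main tool is a Hilbert norm defined by the edge term of the functional. In this norm, merging a cavity field with a fixed one has an adjoint of the same form. The iterated Schwarz inequality of Osterwalder and Schrader \cite{OS} then shows that the cavity map contracts each of its inputs by the factor $\tanh\beta$, whatever the number of RSB levels.

Section \ref{sec:2} recalls the functional, and Section \ref{sec:3} extends it to arbitrary filtrations. Section \ref{sec:4} contains the contraction estimate and the uniqueness theorem. The Brownian structure is derived in Section \ref{sec:5} and marginal stability in Section \ref{sec:6}.

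\section{The full-RSB functional}\label{sec:2}

This section recalls the functional of \cite{C1,C2}, normalized as a pressure per spin and written for a general degree distribution.

Fix $\beta>0$ and put $\theta=\tanh\beta$. The degree $D$ is a random integer whose generating function $g(z)=\E z^D$ is entire, with $\PP(D\ge3)>0$. Set
\[
d=g'(1),\qquad \kappa=g''(1)/g'(1),
\]
and let $D'$ and $D''$ have generating functions $g'/g'(1)$ and $g''/g''(1)$. On the $d$-regular graph, $D'=\kappa=d-1$ and $D''=d-2$. In the Viana--Bray model, $D$, $D'$ and $D''$ are Poisson with mean $d=\kappa$. Some results assume that
\begin{equation}\label{C}
g''\text{ is convex on }[-1,1].\tag{C}
\end{equation}
This holds for $D=3$, for every even constant $D\ge4$, and for Poisson $D$.

Given independent copies $m_i$ of the cavity magnetization and independent fair signs $J,J_i$, the vertex and edge \emph{claims} are
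\begin{equation}\label{claims}
\Psi^{(v)}=\log\sum_{\sigma=\pm1}\prod_{i=1}^D(1+\theta J_i\sigma m_i),\qquad
\Psi^{(e)}=\log(1+\theta Jm_1m_2).
\end{equation}
Degrees and couplings are always known at time zero. We argue for fixed degrees, so that the claims are bounded, and then average. The exponential moments of $D$ justify this.

\begin{definition}\label{def:brown}
A Brownian order parameter consists of a filtration $(\G_q)_{q\in[0,1]}$, a finite or countable family $\omega$ of independent $\G$-Brownian motions, a $\G_1$-measurable $m\in[-1,1]$, and a deterministic nondecreasing $x:[0,1]\to[0,1]$ with $x(0)=0$. We require that, on a product of independent copies with Brownian motions $\boldsymbol\omega=(\omega_1,\omega_2,\dots)$, the equation
\begin{equation}\label{bsde}
\dd\Phi_q=r_q\cdot\dd\boldsymbol\omega_q-\tfrac12x(q)|r_q|^2\,\dd q,\qquad\Phi_1=\Psi,
\end{equation}
has a solution with $\Phi$ bounded and $\E\int|r|^2<\infty$, for both claims. Its value is
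\begin{equation}\label{value}
\tfrac d2\log\cosh\beta+\E\Phi_0^{(v)}-\tfrac d2\,\E\Phi_0^{(e)}.
\end{equation}
\end{definition}

In \cite{C2}, $\G$ is generated by one Brownian motion with a random starting point. We call these \emph{Wiener} order parameters. For them, the solvability of \eqref{bsde} is the main theorem of that paper, and $\Phi_0$ is the value of the auxiliary problem. The two notions differ as weak and strong solutions of a stochastic equation do.

Piecewise constant $x$ give the finite-step RSB functionals \cite[Section 5.1]{C2}. For the Viana--Bray model, their infimum equals $\lim N^{-1}\E\log Z_N$ \cite[Theorem 2.1]{Pan1}, \cite{OpenAI}. For regular graphs it is an upper bound \cite{LO}. These two facts are not used in the proofs.

\section{General formulation of the physical problem}\label{sec:3}

To decide whether Brownian noise is optimal, we must let other noises compete. We therefore define the functional on any filtered space.

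Probability spaces are completed standard Borel spaces, and filtrations satisfy the usual conditions. They are indexed by the value $y\in[0,1]$ of the Parisi function, called the \emph{level}.

\subsection{The RSB expectation}

Let $\Psi$ be bounded and $\F_1$-measurable. Given a grid $0=y_0<\dots<y_K=1$ and exponents $x_j\ge0$, set $\phi_1=\Psi$ and
\begin{equation}\label{rec}
\phi_y=x_j^{-1}\log\E\big[e^{x_j\phi_{y_j}}\mid\F_y\big],\qquad y\in[y_{j-1},y_j].
\end{equation}
For $x_j=0$ this means the conditional expectation. Write $\phi^+$ for the choice $x_j=y_j$ and $\phi^-$ for $x_j=y_{j-1}$. Both are monotone in $\Psi$ and commute with the addition of constants. By Jensen's inequality, refining the grid lowers $\phi^+$ and raises $\phi^-$.

If $y_j=cy_{j-1}$ for $j\ge2$, then $\phi_y^+(\Psi)=c^{-1}\phi^-_y(c\Psi)$ for $y\ge y_1$. With Hoeffding's lemma on the first cell, this gives
\begin{equation}\label{gap}
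0\le\phi^+-\phi^-\le2(c-1)\|\Psi\|_\infty+\tfrac12y_1\|\Psi\|_\infty^2 .
\end{equation}
Along the nested grids with $c=2^{2^{-k}}$ and $y_1=2^{-k}$, both processes therefore converge uniformly to a c\`adl\`ag process $\phi(\Psi)$, the \emph{RSB expectation}. Adjoining an independent filtered space does not change it.

\begin{lemma}\label{lem:rsb}
\begin{enumerate}
\item[(i)] $\phi$ is the only bounded adapted c\`adl\`ag process with $\phi_1=\Psi$ such that $Z_y(\Psi)=\exp\int_0^y(\phi_y-\phi_u)\,\dd u$ is a martingale, that is,
\begin{equation}\label{volterra}
e^{y\phi_y}=\E\Big[\exp\Big(\Psi-\int_y^1\phi_u\,\dd u\Big)\Bigm|\F_y\Big].
\end{equation}
\item[(ii)] For $a<b$, we have $\phi_a(\Psi)=\phi_a(\phi_b(\Psi))$ and
\[
\E[\phi_b\mid\F_a]\le\phi_a\le b^{-1}\log\E[e^{b\phi_b}\mid\F_a].
\]
Moreover $|\log Z_y(\Psi)-\log Z_y(\Psi')|\le\osc(\Psi-\Psi')$.
\item[(iii)] (Chain rule.) Let $\QQ=Z_1(\Psi)\PP$, the measure tilted by $\Psi$. Then $\QQ=\PP$ on $\F_0$, and
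\[
\phi(\Psi+\Psi')=\phi(\Psi)+\phi^\QQ(\Psi'),\qquad Z(\Psi+\Psi')=Z(\Psi)Z^\QQ(\Psi').
\]
\item[(iv)] Shrinking the $\sigma$-fields $\F_y$, $y<1$, can only increase $\E\phi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{rec}, $\exp\sum_jy_j(\phi^+_{y\wedge y_j}-\phi^+_{y\wedge y_{j-1}})$ is a martingale. Summation by parts shows that it converges boundedly to $Z_y$. Two solutions of \eqref{volterra} satisfy
\[
\|\phi_y-\phi_y'\|_\infty\le y^{-1}\int_y^1\|\phi_u-\phi_u'\|_\infty\,\dd u,
\]
so they agree by Gronwall's lemma and right continuity at $0$. This proves (i). Part (ii) is inherited from \eqref{rec}. Part (iii) follows from (i), since $Z(\Psi)Z^\QQ(\Psi')$ is a $\PP$-martingale.

For (iv), shrink $\F_{y_0},\F_{y_1},\dots$ in \eqref{rec}, one at a time. Each change moves a part of the averaging to the next, larger exponent. By Jensen's inequality this raises $\E\phi_0^+$.
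\end{proof}

\begin{definition}
An order parameter is a filtered space with an $\F_1$-measurable variable $m\in[-1,1]$, written $\pi=(\Omega,\F,\PP,m)$. Its value $\cP(\pi)$ is \eqref{value}, with $\Phi_0$ replaced by the RSB expectation $\phi_0$.
\end{definition}

A Brownian order parameter defines an order parameter of the same value. Indeed, put $\mathsf t(y)=\sup\{q:x(q)\le y\}$ and $\F_y=\G_{\mathsf t(y)}$. By \eqref{bsde}, $\exp\int_0^qx\,\dd\Phi$ is a local martingale. It is bounded, because
\[
\int_0^qx\,\dd\Phi=\int_0^1(\Phi_q-\Phi_{q\wedge\mathsf t(u)})\,\dd u .
\]
Lemma \ref{lem:rsb}(i) now gives $\phi_y=\Phi_{\mathsf t(y)}$. Also $\E\Phi_{\mathsf t(0)}=\E\Phi_0$, since $x=0$ before $\mathsf t(0)$.

Conversely, $\E\phi^+_0$ and $\E\phi_0^-$ are the values of $\E\phi_0$ for the step filtrations equal on $[y_{j-1},y_j)$ to $\F_{y_{j-1}}$ and to $\F_{y_j}$, respectively. Finitely many steps can be simulated with independent uniform variables, hence on Wiener space. By \eqref{gap}, \emph{the infima over finite-step, Wiener, Brownian and general order parameters coincide.}

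\subsection{Multi-overlaps}

We define \emph{trees} $\tau$, and for a bounded variable $w$ the variables $w_\tau$, recursively. A single leaf is a tree, with $w_\tau=w$. If $k\ge2$ and all levels of the trees $\tau_1,\dots,\tau_k$ are at least $u\in[0,1]$, then joining them at a root of level $u$ gives a tree $\tau=[u;\tau_1,\dots,\tau_k]$, with
\[
w_\tau=\prod_{i=1}^k\E[w_{\tau_i}\mid\F_u].
\]
Let $|\tau|$ be the number of leaves, and let $\TT_y$ be the set of trees with all levels at least $y$. The measure $\rho$ on trees sums over the shapes, with a factor
\[
\frac{u^{k-2}}{k(k-1)}\,\dd u
\]
for each internal vertex of level $u$ with $k$ children. The single leaf has mass one. The next lemma is the replica expansion on the Bolthausen--Sznitman coalescent \cite{BS}, written for a general filtration.

\begin{lemma}\label{lem:trees}
If $|w|\le a<1$, then $\int a^{|\tau|}\,\dd\rho=-\log(1-a)$ and
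\[
-\phi_0(\log(1-w))=\int\E[w_\tau\mid\F_0]\,\rho(\dd\tau).
\]
\end{lemma}

\begin{proof}
Put $H_y=(1-e^{y\phi_y})/y$. This process is bounded, $|yH_y|\le a$, and $H_{0+}=-\phi_0$. By Lemma \ref{lem:rsb}(i), $e^{y\phi_y}-\int_0^y\phi_ue^{u\phi_u}\dd u$ is a martingale. Since $(1-z)\log(1-z)=-z+\sum_{k\ge2}z^k/(k(k-1))$, we get
\begin{equation}\label{branch}
H_y=\E\Big[w+\int_y^1\sum_{k\ge2}\frac{u^{k-2}}{k(k-1)}H_u^k\,\dd u\Bigm|\F_y\Big].
\end{equation}
The integrand is Lipschitz in the stated range, so the solution is unique there.

For $w\equiv a$, the integrals of $a^{|\tau|}$ over the trees of $\TT_y$ of bounded height are the increasing Picard iterates of \eqref{branch}. They converge to the solution $(1-(1-a)^y)/y$. For general $w$, the integral $\int_{\TT_y}\E[w_\tau\mid\F_y]\,\dd\rho$ thus converges absolutely and lies in the stated range. Splitting the trees at the root shows that it solves \eqref{branch}. Let $y\downarrow0$.
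\end{proof}

The \emph{multi-overlaps} of $\pi$ are the numbers $\pi(\tau)=\E m_\tau$. For variables on independent spaces, $(ww')_\tau=w_\tau w'_\tau$. So the edge term between two order parameters is a scalar product:
\begin{equation}\label{inner}
\langle\pi,\eta\rangle:=-\E\phi_0(\Psi^{(e)})=\int_{|\tau|\text{ even}}\theta^{|\tau|}\pi(\tau)\eta(\tau)\,\rho(\dd\tau).
\end{equation}
We identify $\pi$ and $\eta$ when $\|\pi-\eta\|=0$. Mixing by an $\F_0$-measurable coin shows that the order parameters form a bounded convex set $\mathscr O$. Let $\mathscr H$ be the closed span of their differences. If $\eta$ is obtained from $\pi$ by shrinking the filtration, Lemma \ref{lem:rsb}(iv) gives $\langle\pi,\eta\rangle\ge\|\eta\|^2$, that is,
\begin{equation}\label{shrink}
\|\pi-\eta\|^2\le\|\pi\|^2-\|\eta\|^2 .
\end{equation}

The identification loses only the global sign of $m$, for the following reasons.

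First, $e^\Psi$ in \eqref{claims} is affine in each $m_i$. By \eqref{volterra} we may replace $m$ by $\E[m\mid\F_{1-}]$, and we always choose representatives with $\F_1=\F_{1-}$. Then $m_\tau$ is continuous in $L^2$ when its levels decrease to a limit or increase to $1$. Hence, for $b<1$, identities between multi-overlaps that hold $\rho$-a.e.\ on $\TT_b$ hold on all of $\TT_b$.

Second, call $f=\prod_{i=1}^n\E[m_{\tau_i}\mid\F_{y_i}]$ a \emph{monomial} if $y_1\le\dots\le y_n$ and $\tau_i\in\TT_{y_i}$. With $y_0=0$, $\upsilon_n=\tau_n$ and $\upsilon_j=[y_j;\tau_j,\upsilon_{j+1}]$, we have
\begin{equation}\label{mono}
\E[f\mid\F_y]=\E[m_{\upsilon_j}\mid\F_y]\prod_{i<j}\E[m_{\tau_i}\mid\F_{y_i}],\qquad y\in[y_{j-1},y_j].
\end{equation}
So the even multi-overlaps determine the joint law of all monomials of $Jm$. This is the adapted distribution of $Jm$ in the sense of Hoover and Keisler \cite{HK}.

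Finally, let $\Psi$ be a continuous function of $J_1m_1,\dots,J_km_k$. By \eqref{rec}, \eqref{mono} and the Weierstrass theorem, $\phi_y$ and $Z_y$ are limits of universal polynomials in the monomials of the $J_im_i$. Expectations built from these objects therefore do not depend on the representatives.

\subsection{The cavity map}

Given $\pi_1,\dots,\pi_k$, let $V_k(\pi_1,\dots,\pi_k)=\E\phi_0(\Psi^{(v)})$ with $D=k$. Let $T_k(\pi_1,\dots,\pi_k)$ be the product space tilted by this claim, with the magnetization
\[
m=\tanh\sum_{i=1}^k\operatorname{artanh}(\theta J_im_i).
\]
Both maps are symmetric and affine in each argument. The chain rule gives
\begin{equation}\label{VT}
V_{k+1}(\pi_1,\dots,\pi_k,\eta)=V_k(\pi_1,\dots,\pi_k)-\langle T_k(\pi_1,\dots,\pi_k),\eta\rangle .
\end{equation}
In particular, $\cP$ is Lipschitz on $\mathscr O$. Define the mixtures
\[
T\pi=\E\,T_{D'}(\pi,\dots,\pi),\qquad L_\pi\eta=\E\,T_{D''+1}(\pi,\dots,\pi,\eta).
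\]
The \emph{cavity equation} is $T\pi=\pi$, and $\kappa L_\pi$ is the derivative of $T$ at $\pi$. Along a segment $\pi_t=\pi_0+t\delta$, where $\delta=\pi_1-\pi_0$, equation \eqref{VT} shows that $P(t)=\cP(\pi_t)$ satisfies
\begin{equation}\label{der}
P'(t)=d\,\langle\pi_t-T\pi_t,\delta\rangle,\qquad
P''(t)=d\,\langle(1-\kappa L_{\pi_t})\delta,\delta\rangle .
\end{equation}

\section{The stationary condition and the global minimum}\label{sec:4}

In the first subsection we prove the contraction estimate. In the second we derive the necessary conditions for a minimum, and in the third we show that they determine it under \eqref{C}.

\subsection{Reflection positivity}

\begin{lemma}[cf.\ \cite{OS}]\label{lem:OS}
Let $A$ and $A^*$ be linear maps of a real vector space, adjoint to each other for a positive semidefinite symmetric form. If $\|(A^*A)^n\delta\|$ grows subexponentially for each $\delta$, then $\|A\delta\|\le\|\delta\|$.
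\end{lemma}

\begin{proof}
The numbers $a_n=\|(A^*A)^n\delta\|$ satisfy $a_n^2\le a_0a_{2n}$. Iteration gives $a_1\le a_0^{1-2^{-j}}(a_{2^j})^{2^{-j}}$ for all $j$, so $a_1\le a_0$. Finally $\|A\delta\|^2\le a_0a_1$.
\end{proof}

We apply the lemma to formal linear combinations whose coefficients sum to zero. On such combinations of order parameters, $L_\pi$ is symmetric, by \eqref{VT} and the symmetry of $V_k$. Its orbits are bounded, since it maps $\mathscr O$ into $\mathscr O$. Thus \emph{$L_\pi$ is a self-adjoint contraction of $\mathscr H$.}

For the second application, call \emph{state} a filtered space with a variable $w$ such that $\|w\|_\infty<1$. A state $\xi$ defines a vector $\xi(\tau)=\E w_\tau$ in $L^2(\rho)$. By Lemma \ref{lem:trees}, states $\xi,\zeta$ with variables $w,z$ satisfy
\[
(\xi,\zeta)_\rho=-\E\phi_0(\log(1-wz)).
\]
For $|\lambda|\le1$, let $\lambda\circ\xi$ be the state with variable $\lambda w$, and put $\bar\xi=(-1)\circ\xi$. If $\gamma$ has variable $c$, let $\xi\star\gamma$ be the product space tilted by $\log(1+wc)$, with variable $(w+c)/(1+wc)$. By the chain rule, $\star$ is commutative and associative. If $\hat\pi$ denotes the state with variable $\theta Jm$, then
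\[
T_k(\pi_1,\dots,\pi_k)=\hat\pi_1\star\dots\star\hat\pi_k .
\]

\begin{proposition}\label{prop:RP}
The map $A_\gamma:\xi\mapsto\xi\star\gamma$ defines a linear contraction of the closed span in $L^2(\rho)$ of the differences of states, and $A_\gamma^*=A_{\bar\gamma}$. Consequently
\begin{equation}\label{contr}
\big\|\theta\circ(\xi_1\star\dots\star\xi_k)-\theta\circ(\xi'_1\star\dots\star\xi'_k)\big\|_\rho\le\theta\sum_{i=1}^k\|\xi_i-\xi_i'\|_\rho .
\end{equation}
\end{proposition}

\begin{proof}
Apply the chain rule to the logarithm of the identity
\[
(1+wc)\Big(1-z\,\frac{w+c}{1+wc}\Big)=(1-zc)\Big(1-w\,\frac{z-c}{1-zc}\Big).
\]
This gives
\[
(\xi,\bar\gamma)_\rho+(\xi\star\gamma,\zeta)_\rho=(\zeta,\gamma)_\rho+(\xi,\zeta\star\bar\gamma)_\rho .
\]
On zero-sum combinations of $\xi$ and of $\zeta$, the first term on each side drops out. So $A_\gamma$ and $A_{\bar\gamma}$ are adjoint.

Each of these maps increases $\operatorname{artanh}\|w\|_\infty$ by at most $\operatorname{artanh}\|c\|_\infty$. Moreover
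\[
\|\xi\|_\rho^2\le-\log(1-\|w\|^2_\infty)\le2\operatorname{artanh}\|w\|_\infty .
\]
Hence $\|(A_{\bar\gamma}A_\gamma)^n\delta\|_\rho=O(\sqrt n)$, and Lemma \ref{lem:OS} applies. For \eqref{contr}, change one factor at a time and use $(\theta\circ\xi)(\tau)=\theta^{|\tau|}\xi(\tau)$.
\end{proof}

\subsection{Stationarity and stability}

Call a solution of the cavity equation \emph{stable} if $\kappa L_\pi\le1$ on $\mathscr H$. By \eqref{der}, this says that the Hessian of $\cP$ is nonnegative in all directions, including those that leave $\mathscr O$.

\begin{proposition}\label{prop:min}
The functional $\cP$ attains its minimum on $\mathscr O$, and every minimizer is a stable solution of the cavity equation. For all $\eta\in\mathscr O$,
\begin{equation}\label{descent}
\|T\eta-\eta\|^2\le\frac{2(1+\kappa)}d\big(\cP(\eta)-\min\cP\big).
\end{equation}
\end{proposition}

\begin{proof}
We first show that $\mathscr O$ is compact, using the adapted distributions of \cite{HK}. Let $\pi^{[k]}$ be $\pi$ with its filtration frozen on the cells of the $k$th grid. By \eqref{gap} and \eqref{shrink}, $\|\pi-\pi^{[k]}\|\le\eps_k$, where $\eps_k\to0$ does not depend on $\pi$.

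Given a sequence $\pi_n$, consider the variables $X_{\tau,y}=\E[m_\tau\mid\F_y]$, where $\tau\in\TT_y$ and all levels, including $y$, belong to the union of the grids. They form a random point of a compact metrizable cube. Take a subsequential limit in law. On the limit space, put $m=X_{\mathrm{leaf},1}$ and $\F^0_y=\sigma(X_{\tau,u}:u\le y)$. The martingale property in $y$ and the relations $X_{[u;\tau_1,\dots,\tau_j],u}=\prod_iX_{\tau_i,u}$ pass to the limit. Thus $X_{\tau,y}=\E[m_\tau\mid\F_y^0]$.

By dominated convergence, $\pi_n^{[k]}$ tends to the $k$th step order parameter of $(\F^0,m)$. The right-continuous version of $\F^0$ lies between the two step filtrations associated with $\phi^\pm$. It therefore defines an order parameter within $\eps_k$ of that limit, for every $k$. This proves compactness, and the minimum is attained.

On the segment from $\eta$ to $T\eta$, \eqref{der} gives $P'(0)=-d\|\delta\|^2$ and $P''\le d(1+\kappa)\|\delta\|^2$. The choice $t=1/(1+\kappa)$ yields \eqref{descent}. So a minimizer $\pi$ solves the cavity equation.

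Write $L=L_\pi$, and let $\mathscr K$ be the closed convex cone generated by the vectors $\eta-\pi$. By \eqref{der}, $\langle(1-\kappa L)\delta,\delta\rangle\ge0$ on $\mathscr K$. If $\PP(D'=k)>0$, we may replace the component $T_k(\pi,\dots,\pi)$ of the mixture $\pi=T\pi$ by any $\eta'\in\mathscr O$. Hence $\eta'-T_k(\pi,\dots,\pi)\in\mathscr K$. Taking $\eta'=T_k(\pi,\dots,\pi,\eta)$ and summing over $k$ gives $L\mathscr K\subset\mathscr K$.

For $\delta\in\mathscr K$, we can thus test with $(1+L)^n\delta$. The spectral measure $\mu$ of $L$ at $\delta$ satisfies
\[
\int_{-1}^1(1+a)^{2n}(1-\kappa a)\,\mu(\dd a)\ge0\qquad\text{for all }n .
\]
So $\mu$ does not charge $\{\kappa a>1\}$. Since $\mathscr K$ spans $\mathscr H$, we get $\kappa L\le1$.
\end{proof}

\subsection{Uniqueness}

\begin{theorem}\label{thm:unique}
Assume \eqref{C}. For every $\beta$, the functional $\cP$ has exactly one minimizer in $\mathscr O$, and it is the only stable solution of the cavity equation. It is $m\equiv0$ if and only if $\kappa\theta^2\le1$.
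\end{theorem}

This is the counterpart for sparse graphs of the theorem of Auffinger and Chen \cite{AC}. Their proof uses convexity. Here $\cP$ need not be convex, but its second derivative is concave along segments. The threshold $\kappa\theta^2=1$ is the known critical point; see \cite{GT} for the Viana--Bray model.

\begin{proof}
Let $\pi_0$ be a stable solution, $\pi_1$ a minimizer, and $\delta=\pi_1-\pi_0$. The states $\hat\pi_t$ are invariant under a change of sign. By Proposition \ref{prop:RP}, the operators $A_t=A_{\hat\pi_t}=(1-t)A_0+tA_1$ are commuting self-adjoint contractions. With $\hat\delta=\hat\pi_1-\hat\pi_0$, the definition of $L$ reads
\begin{equation}\label{LA}
d\kappa\,L_{\pi_t}\delta=g''(A_t)\hat\delta .
\end{equation}
Let $\mu$ be the joint spectral measure of $(A_0,A_1)$ at $\hat\delta$. Since $\langle\,\cdot\,,\delta\rangle=(\,\cdot\,,\hat\delta)_\rho$, we obtain
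\begin{equation}\label{concave}
P''(t)=d\|\delta\|^2-\int_{[-1,1]^2}g''\big((1-t)a_0+ta_1\big)\,\mu(\dd a_0,\dd a_1).
\end{equation}
This formula holds on every segment of $\mathscr O$, and under \eqref{C} it shows that $P''$ is concave.

Stability gives $P''(0),P''(1)\ge0$, so $P$ is convex. As $P'(0)=P'(1)=0$, it is constant. Hence every $\pi_t$ is a minimizer and $T\pi_t=\pi_t$. Differentiating and using \eqref{LA}, we see that $g''(A_t)\hat\delta$ does not depend on $t$. (It vanishes on odd trees by symmetry.) Since $g''$ is entire and not constant, $a_0=a_1$ holds $\mu$-a.e. Thus $(A_1-A_0)\hat\delta=0$, which says that
\begin{equation}\label{nil}
\tfrac12(\hat\pi_0\star\hat\pi_0+\hat\pi_1\star\hat\pi_1)\quad\text{and}\quad\hat\pi_0\star\hat\pi_1
\end{equation}
have the same multi-overlaps.

Consider the affine functional $\ell(\xi)=\E\phi_0(\frac12\log(1-w^2))$. The chain rule and the identity $(1+wc)^2-(w+c)^2=(1-w^2)(1-c^2)$ give
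\[
(\xi,\bar\gamma)_\rho=\ell(\xi\star\gamma)-\ell(\xi)-\ell(\gamma).
\]
Since $\ell$ takes the same value on the two states \eqref{nil}, it follows that $\|\hat\delta\|_\rho^2=0$. So $\pi_0=\pi_1$.

Finally, $m\equiv0$ solves the cavity equation, and at this point $L$ multiplies by $\theta^{|\tau|}\le\theta^2$. Small constant magnetizations give Rayleigh quotients tending to $\theta^2$. This solution is therefore stable exactly when $\kappa\theta^2\le1$.
\end{proof}

\section{Brownian structure of the solution}\label{sec:5}

We first show that the cavity equation forbids rare large increments. From this we construct the Brownian motions. Condition \eqref{C} is used only in the last subsection, where discrete RSB steps are excluded.

\subsection{Increments of the conditional state}

Let $\pi$ be an order parameter and $w=\theta m$. Replacing $\PP$ by a regular conditional probability given $\F_b$ produces a random state $\xi_b$, with
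\[
\xi_b(\tau)=\E[w_{\tau\vee b}\mid\F_b].
\]
Here $\tau\vee b$ is $\tau$ with all levels below $b$ raised to $b$. By \eqref{rec}, this conditioning leaves $\phi_u$ unchanged for $u\ge b$ and makes it constant for $u\le b$. It changes the density $Z_1$ only by a normalization. Hence \emph{conditioning commutes with $\star$.}

For a $\sigma$-field $\I\subset\F_b$, let $\xi_b,\xi_b'$ be conditionally independent copies given $\I$, and put $\Delta=\|\xi_b-\xi_b'\|_\rho$. For even $p$, expand $\Delta^p$ in the coordinates of $\xi_b$ and $\xi_b'$, and subtract the same expansion with $\xi_b'=\xi_b$, whose sum is zero. A product of coordinates of $\xi_b$ is again of the form $\E[w_\tau\mid\F_b]$ with $\tau\in\TT_b$. So $\E\Delta^p$ is a universal, absolutely convergent, linear functional of the numbers
\begin{equation}\label{cov}
\Gamma(\tau,\tau')=\E\big[\E[m_\tau\mid\I]\,\E[m_{\tau'}\mid\I]\big]-\E\big[\E[m_\tau\mid\F_b]\,\E[m_{\tau'}\mid\F_b]\big],
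\end{equation}
where $\tau,\tau'\in\TT_b$ and $|\tau|+|\tau'|$ is even.

Let $N(y)=\E\|\xi_y\|_\rho^2$. This function is bounded, and it is right-continuous by martingale convergence.

\begin{proposition}\label{prop:holder}
Let $T\pi=\pi$, $0\le a<b\le1$ and $\I=\F_a$. For every $p<\infty$ there is $C_p$, depending only on $p$, $\beta$ and $g$, such that
\begin{equation}\label{holder}
\|\Delta\|_p\le C_p\,\E\Delta,\qquad\E\Delta^2\le2\big(N(b)-N(a)\big).
\end{equation}
\end{proposition}

The first bound is obtained as in the moment estimates for multiplicative cascades \cite{KP}.

\begin{proof}
By \eqref{cov}, we may compute the even moments of $\Delta$ on the representative $T\pi$. Given $D'=k$, the claim has oscillation at most $2\beta k$. The law of the two copies thus has density $Z_bZ_b'/Z_a\le e^{6\beta k}$ with respect to $k$ independent pairs of copies of $\pi$. By \eqref{contr},
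\[
\E\Delta^p\le\theta^p\,\E\Big[e^{6\beta D'}\Big(\sum_{i\le D'}\Delta_i\Big)^p\Big],
\]
where the $\Delta_i$ are independent copies of $\Delta$. Choose an even $p$ so large that
\begin{equation}\label{plarge}
\theta^p\,\E\big[D'e^{6\beta D'}\big]\le\tfrac12 .
\end{equation}
The terms $\Delta_i^p$ then contribute at most $\frac12\E\Delta^p$. By log-convexity of moments, each mixed term has expectation at most $\E\Delta^{p-1}\E\Delta\le\|\Delta\|_p^{p-1}\E\Delta$. Since $\Delta$ is bounded, we get
\[
\|\Delta\|_p\le2\,\E\big[(D')^pe^{6\beta D'}\big]\,\E\Delta .
\]
Smaller $p$ follow.

For the second bound, work on the product of two copies of $\xi_a$, with the claim $\log(1-ww')$. There $\phi_a=-\|\xi_a\|_\rho^2$ and $\phi_b=-(\xi_b,\xi_b')_\rho$. Lemma \ref{lem:rsb}(ii) gives $\E(\xi_b,\xi_b')_\rho\ge N(a)$, as required.
\end{proof}

In particular $N$ is nondecreasing. Define the deterministic clock and its inverse by
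\begin{equation}\label{clock}
\mathsf t(y)=\frac{y+N(y)-N(0)}{1+N(1)-N(0)},\qquad x(q)=\inf\{y:\mathsf t(y)\ge q\}.
\end{equation}
The function $x$ is continuous, positive for $q>0$, and has one plateau for each jump of $N$.

\subsection{Construction of the Brownian motions}

By \eqref{mono}, intersecting each $\F_y$ with the $\sigma$-field generated by all monomials changes no multi-overlap. We call the resulting representative \emph{reduced}.

\begin{theorem}\label{thm:brown}
Let $\pi$ be a reduced solution of the cavity equation. On an extension of its probability space, there are a filtration $\G$ and a sequence $\omega$ of independent $\G$-Brownian motions such that, for every $f\in L^2(\F_1)$ and a suitable integrand $\zeta$,
\begin{equation}\label{rep}
\E[f\mid\G_{\mathsf t(y)}]=\E[f\mid\F_y],\qquad
\E[f\mid\G_q]=\E[f\mid\F_0]+\int_0^q\zeta\cdot\dd\omega .
\end{equation}
Together with $m$ and the function $x$ of \eqref{clock}, they form a Brownian order parameter of value $\cP(\pi)$. In particular, for every degree distribution and every $\beta$, the infimum of \eqref{value} over Wiener order parameters is attained by a Brownian order parameter.
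\end{theorem}

\begin{proof}
\emph{Step 1: absolute continuity of the brackets.} Let $\nu=\dd\mathsf t$. Call a square-integrable martingale $M$ \emph{regular} if its optional bracket satisfies $\dd[M]\ll\nu$ a.s. Regular martingales form a closed linear space, because $\dd[M]\le2\,\dd[M']+2\,\dd[M-M']$. We show that all square-integrable martingales are regular.

Take $c<1$, $h\in L^2(\rho)$ and $f=\int_{\TT_c}h(\tau)w_\tau\,\dd\rho$, and put $M_y=\E[f\mid\F_y]$. For $b\le c$ we have $M_b=\int_{\TT_c}h\,\xi_b\,\dd\rho$. Jensen's inequality gives $\|M_b-M_a\|_4\le\|h\|_\rho\|\Delta\|_4$. By \eqref{holder} and the Burkholder--Davis--Gundy inequality,
\[
\E\big([M]_b-[M]_a\big)^2\le C\,\nu((a,b])^2,\qquad a<b\le c .
\]
The ratios $[M](I)/\nu(I)$ along the dyadic partitions of $(0,c]$ thus form a martingale bounded in $L^2(\PP\otimes\nu)$. Its limit is a density for $\dd[M]$ on $(0,c]$.

Every $m_\tau$ with $\tau\in\TT_c$ is an $L^2$ limit of such $f$, by averaging over nearby levels. So its martingale, stopped at $c$, is regular. The case $c=1$ follows from $\F_1=\F_{1-}$. By \eqref{mono}, the martingale of every monomial is regular. The monomials span a dense subspace of $L^2(\F_1)$, which proves the assertion.

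\emph{Step 2: filling the steps.} By Step 1, martingales jump only at the atoms $y_k$ of $\nu$. Put $I_k=[\mathsf t(y_k-),\mathsf t(y_k)]$. For each $k$, adjoin an independent pair $e_k$ made of a uniform variable and a Brownian bridge on $I_k$.

Choose a real variable generating $\F_{y_k}$. Apply to it its conditional distribution function given $\F_{y_k-}$, randomized at the atoms by the uniform variable. The result $U_k$ is uniform and independent of $\F_{y_k-}$, and $\F_{y_k}\subset\F_{y_k-}\vee\sigma(U_k)$. Turn $U_k$ into a centered Gaussian variable of variance $|I_k|$, and use the bridge to obtain a Brownian motion $B_k$ on $I_k$ with this endpoint. Let $\G$ be the usual augmentation of
\begin{align*}
\G_{\mathsf t(y)}&=\F_y\vee\sigma(e_j:y_j\le y),\\
\G_q&=\F_{y_k-}\vee\sigma(e_j:y_j<y_k)\vee\sigma(B_k(q'):q'\le q),\qquad\mathsf t(y_k-)\le q<\mathsf t(y_k).
\end{align*}
The first identity in \eqref{rep} holds by independence of the $e_j$.

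Decompose $M_y=\E[f\mid\F_y]$ orthogonally into $M_0$, its jumps at the levels $y_k$, and a continuous regular martingale $M^c$. The $\G$-martingale of the $k$th jump is an It\^o integral against $B_k$. The $\G$-martingale of $M_1^c$ is $M^c_{x(q)}$. Its bracket is absolutely continuous in $q$, because $x$ maps Lebesgue measure to $\nu$. Hence all the martingales $\E[f\mid\G_q]$ are continuous, with absolutely continuous brackets.

The stable subspace that they generate is separable. Kunita--Watanabe orthogonalization gives a strongly orthogonal generating sequence $M^j$, with $\dd[M^j]=a_j\,\dd q$. Adjoin independent Brownian motions $W^j$ and put
\[
\dd\omega^j=1_{\{a_j>0\}}\,a_j^{-1/2}\,\dd M^j+1_{\{a_j=0\}}\,\dd W^j .
\]
By L\'evy's theorem these are independent Brownian motions, and \eqref{rep} follows.

\emph{Step 3: the BSDE.} By It\^o's product rule and density, \eqref{rep} extends to products of independent copies. Let $\Psi$ be a bounded claim on such a product. Then $\tilde Z_q=\E[Z_1(\Psi)\mid\G_q]$ is the stochastic exponential of some $\int\zeta\cdot\dd\boldsymbol\omega$. For $q>0$, define $\Phi$ by
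\begin{equation}\label{Phi}
x(q)\Phi_q=\log\tilde Z_q+\int_0^{x(q)}\phi_u\,\dd u .
\end{equation}
Then $\Phi_{\mathsf t(y)}=\phi_y$, and on $I_k$ we have $e^{y_k\Phi_q}=\E[e^{y_k\phi_{y_k}}\mid\G_q]$. So $|\Phi|\le\|\Psi\|_\infty$.

The measure $\dd x$ does not charge the plateaus, so the last term of \eqref{Phi} has differential $\Phi_q\,\dd x(q)$. Therefore $x\,\dd\Phi=\dd\log\tilde Z$. This is \eqref{bsde} on $(0,1]$, with $r=\zeta/x$. It\^o's formula for $e^{2\Phi}$ gives $\E\int_0^1|r|^2\le e^{4\|\Psi\|_\infty}$. The equation thus extends to $q=0$, with $\Phi_0=\phi_0$, and the value is $\cP(\pi)$. The last statement follows from Proposition \ref{prop:min}.
\end{proof}

\subsection{Absence of discrete steps}

The \emph{overlap} at level $y$ is $R(y)=\E\big[\E[m\mid\F_y]^2\big]$.

\begin{proposition}\label{prop:nostep}
Assume \eqref{C}, and let $\pi$ be the reduced minimizer. Then all its martingales are continuous in the level, and $\E[m\mid\F_0]=0$. In particular, $R$ is continuous and maps $[0,1]$ onto $[0,\E m^2]$.
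\end{proposition}

The idea is that postponing a step costs nothing to first order. By \eqref{concave}, this produces a zero mode of the Hessian, which contradicts \eqref{contr}.

\begin{proof}
Fix $b\in[0,1)$. We define a $\sigma$-field $\I\subset\F_b$ and order parameters $\eta_\eps$, in which the passage from $\I$ to $\F_b$ is postponed to the level $b+\eps$. We then show that
\begin{equation}\label{cheap}
\cP(\eta_\eps)-\cP(\pi)=o(\eps),\qquad\|\eta_\eps-\pi\|^2=O(\eps).
\end{equation}

\emph{The case $b>0$.} Put $\I=\F_{b-}$. Let $\chi\ge0$ be smooth, with $\chi(b)=1$ and with support in $(a,1)$ for some $a>0$. For small $\eps$ of either sign, let $x_\eps(y)=y+\eps\chi(y)$, and let $\eta_\eps$ have the $\sigma$-field $\F_y$ at the level $x_\eps(y)$. By \eqref{volterra}, its RSB expectation $\psi_y$ at that level solves
\[
\psi_y=\frac1{x_\eps(y)}\log\E\Big[\exp\Big(\Psi-\int_y^1\psi_u\,x_\eps'(u)\,\dd u\Big)\Bigm|\F_y\Big],\qquad y\in[a,1].
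\]
The right side is smooth in $(\eps,\psi)$. For large $\lambda$, it is a contraction in the norm $\sup_ye^{\lambda y}\|\psi_y\|_\infty$. So $\psi_a$ is differentiable in $\eps$, with derivative $O(\|\Psi\|_\infty)$. Moreover $\psi_0=\phi_0(\psi_a)$, and Lemma \ref{lem:rsb}(ii),(iii) give
\[
\phi_0(X+Y)-\phi_0(X)=\E[Z_1(X)Y\mid\F_0]+O(\|Y\|_\infty^2).
\]
Thus the vertex and edge terms of $\eta_\eps$ are differentiable at $\eps=0$. Minimality gives the first part of \eqref{cheap}, and \eqref{shrink} gives the second, for $\eps>0$.

\emph{The case $b=0$.} Represent $\pi$ by $sm$, where $s$ is an independent fair sign added to the filtration at level $0$. Let $\I$ be the original $\F_0$, and let $\eta_\eps$ withhold $s$ until the level $\eps$.

For either claim, $X=\phi_\eps$ is the same for $\pi$ and $\eta_\eps$. For both, Lemma \ref{lem:rsb}(i),(ii) place $\E\phi_0$ between the values of $\eps^{-1}\E\log\E[e^{\eps X}\mid\cdot\,]$ conditioned at the levels $\eps-$ and $0$. Expand these in $\eps$ and use right continuity. Withholding the signs raises $\E\phi_0$ by
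\[
\tfrac\eps2\,\E\Var_s\phi_0+o(\eps),
\]
where $\Var_s$ is the variance over the signs of all inputs.

The vertex term is invariant under the reversal of all signs, so its Walsh expansion has no term of degree one. Therefore
\[
\E\Var_s\phi_0^{(v)}\le\tfrac12\,\E\sum_{i\le D}\Var_{s_i}\phi_0^{(v)}=\tfrac d2\,\E\Var_s\phi_0^{(e)}.
\]
The equality uses the chain rule as in \eqref{VT}, the equation $T\pi=\pi$, and the fact that the edge term depends on its two signs only through their product. Thus $\cP(\eta_\eps)-\cP(\pi)\le o(\eps)$. Minimality and \eqref{shrink} give \eqref{cheap}.

\emph{The zero mode.} Let $\delta_\eps=\eta_\eps-\pi$ and $L=L_\pi$. On the segment from $\pi$ to $\eta_\eps$, the function $P''$ is concave and $P'(0)=0$. Hence
\[
P''(0)\le\int_0^1(4-6t)P''(t)\,\dd t=6\big(P(1)-P(0)\big)-2P'(1).
\]
To see the inequality, subtract from $P''$ its affine interpolant at $0$ and $2/3$. By \eqref{der}, \eqref{descent} and \eqref{cheap}, the right side is $o(\eps)$. Since $0\le1-\kappa L\le1+\kappa$, we conclude that
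\begin{equation}\label{zero}
\|\delta_\eps-\kappa L\delta_\eps\|^2=o(\eps).
\end{equation}

Consider the trees $[u;\tau,\tau']$ with $u\in(b,b+\eps)$. For a.e.\ $\tau,\tau'\in\TT_b$, martingale convergence shows that $\delta_\eps([u;\tau,\tau'])$ tends to the number $\Gamma(\tau,\tau')$ of \eqref{cov}, uniformly in $u$. Here we use that a martingale has only countably many fixed discontinuities.

For each degree, the tilting density of $L\eta_\eps$ converges uniformly to that of $L\pi$. So $L\delta_\eps([u;\tau,\tau'])$ tends in the same way to a number $\Gamma_*(\tau,\tau')$. It is \eqref{cov} for the order parameter $L\pi$ and the $\sigma$-field $\I_*$ that equals $\I$ on the distinguished input and $\F_b$ on everything else. By \eqref{zero} and Fatou's lemma, $\Gamma=\kappa\Gamma_*$ for almost all, hence all, pairs with $|\tau|+|\tau'|$ even.

It follows that $\E\Delta^p=\kappa\,\E\Delta_*^p$ for even $p$, where $\Delta_*$ is defined from $(L\pi,\I_*)$. The two copies in $\Delta_*$ differ in one input only. By \eqref{contr} and the density bound used in Proposition \ref{prop:holder},
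\[
\E\Delta^p\le\kappa\theta^p\,\E e^{6\beta(D''+1)}\,\E\Delta^p=\theta^p\,\E\big[D'e^{6\beta D'}\big]\,\E\Delta^p .
\]
With $p$ as in \eqref{plarge}, this forces $\Delta=0$. Thus $\E[m_\tau\mid\F_b]$ is $\I$-measurable for all $\tau\in\TT_b$.

For $b>0$, \eqref{mono} shows that no martingale jumps at $b$. There is no jump at $1$, and Theorem \ref{thm:brown} excludes jumps away from the atoms of $\nu$. For $b=0$, the variable $s\,\E[m\mid\I]$ does not depend on $s$, so it vanishes.
\end{proof}

\section{Marginal stability}\label{sec:6}

This section translates the preceding results into the decay of correlations inside a pure state.

Let $T\pi=\pi$. Take a path with spins $\sigma_0,\dots,\sigma_n$, where $n\ge1$. Attach $D'$ independent copies of $\pi$ to each end and $D''$ copies to each interior vertex, with all degrees independent. If the input $i$ is attached to $v(i)$, the spins in a pure state have the Gibbs measure $\mathsf G$ proportional to
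\[
\prod_{j=1}^n(1+\theta J_j'\sigma_{j-1}\sigma_j)\prod_i(1+\theta J_i\sigma_{v(i)}m_i).
\]
Let $\QQ$ be the measure tilted by the logarithm of the normalization; this is the usual reweighting of the pure states. Put
\[
S_n=\E_\QQ\big[\Cov_{\mathsf G}(\sigma_0,\sigma_n)^2\big].
\]
A sphere of radius $n$ contains $d\kappa^{n-1}$ vertices on average. The de Almeida--Thouless condition is $\limsup(\kappa^nS_n)^{1/n}\le1$, and marginal stability means equality.

\begin{theorem}\label{thm:marginal}
Let $\pi$ be a minimizer of $\cP$.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $\kappa^{n-1}S_n\le S_1$.
\item[(ii)] If $R(1)-R(y)$ takes arbitrarily small positive values, then $\inf_n\kappa^{n-1}S_n>0$.
\item[(iii)] If \eqref{C} holds and $\kappa\tanh^2\beta>1$, there is $c>0$ such that
\[
c\le\kappa^{n-1}S_n\le1\qquad\text{for all }n\ge1 .
\]
In particular, the susceptibility $\sum_nd\kappa^{n-1}S_n$ inside pure states diverges linearly in the radius.
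\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We probe the two ends with weak signs revealed at a level close to $1$. For $0<\lambda<\theta$, let $\alpha_y$ be the order parameter with magnetization $\lambda s/\theta$, where the fair sign $s$ is revealed at the level $y$. Put
\[
U\alpha=\E\,T_{D'+1}(\pi,\dots,\pi,\alpha),\qquad\delta_y=U\alpha_y-U0 .
\]
Let $F(\alpha,\alpha')$ be $\E\phi_0$ of the log-normalization of the path, with additional inputs $\alpha$ and $\alpha'$ at its ends. Sum over the spins one at a time and use the chain rule. This shows that $F(\alpha,\alpha')$ equals $-\langle L^{n-1}U\alpha,U\alpha'\rangle$, up to terms that depend on only one argument. Hence
\begin{equation}\label{mixed}
\langle L^{n-1}\delta_y,\delta_y\rangle=-F(\alpha_y,\alpha_y)+F(\alpha_y,0)+F(0,\alpha_y)-F(0,0).
\end{equation}

Absorb the two new couplings into the signs $s,s'$. Then $F(\alpha_y,\alpha_y)-F(0,0)=\E_\QQ\psi_0$, where
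\[
\psi=\phi^\QQ(\log Y),\qquad Y=\mathsf G\big[(1+\lambda s\sigma_0)(1+\lambda s'\sigma_n)\big].
\]
At the level $y'=y-(1-y)^2$ the signs are unknown, so $\E_\QQ[Y\mid\F_{y'}]=1$. By \eqref{volterra},
\[
\psi_{y'}=-\E_\QQ\Big[Y\int_y^1\psi_u\,\dd u\Bigm|\F_{y'}\Big]+O((1-y)^2).
\]
For $u\ge y$, the same equation gives $\psi_u=\log\E_\QQ[Y\mid\F_u]+O(1-y)$. As $y\uparrow1$, this tends to $\log Y$ in $L^1$, uniformly in $u$. Since $\psi_{y'}=O(1-y)$, Lemma \ref{lem:rsb}(ii) yields
\[
\E_\QQ\psi_0=-(1-y)\,\E_\QQ[Y\log Y]+o(1-y).
\]
With one probe only, $Y$ is replaced by $Y_1=1+\lambda s\,\mathsf G[\sigma_0]$ or by $Y_2=1+\lambda s'\,\mathsf G[\sigma_n]$. Since $Y=Y_1Y_2+\lambda^2ss'\Cov_{\mathsf G}(\sigma_0,\sigma_n)$, equation \eqref{mixed} gives
\[
\lim_{y\uparrow1}\frac{\langle L^{n-1}\delta_y,\delta_y\rangle}{1-y}=\E_\QQ\Big[Y\log\frac Y{Y_1Y_2}\Big]=\frac{\lambda^4}2S_n+O(\lambda^5).
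\]

By Proposition \ref{prop:min}, the spectral measure of $\kappa L$ at $\delta_y$ is carried by $[-\kappa,1]$. Divide it by $\lambda^4(1-y)/2$, let $y\uparrow1$ and then let $\lambda\downarrow0$. We obtain a finite positive measure $\mu$ on $[-\kappa,1]$ with
\[
\kappa^{n-1}S_n=\int a^{n-1}\mu(\dd a),\qquad n\ge1 .
\]
Its odd moments are nonnegative, so it has no mass below $-1$. Every moment is therefore at most the total mass $S_1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $v(y)=R(1)-R(y)=\E\Var(m\mid\F_y)$. By hypothesis, there is $y_*>0$ such that $v(y)>0$ for $y<y_*$ and $v(y)\to0$ as $y\uparrow y_*$. Let $m'$ be a conditionally independent copy of $m$ given $\F_y$. For $b=1$, the distance $\Delta$ is comparable to $|m-m'|$. So Proposition \ref{prop:holder} gives
\begin{equation}\label{four}
\|m-m'\|_4\le C\sqrt{v(y)} .
\end{equation}

Fix $n\ge1$. Realize $\pi=T^n\pi$ on a Galton--Watson tree with offspring $D'$, whose vertices $l$ of generation $n$ carry independent inputs $m_l$. Their number has all exponential moments. Let $X$ be the magnetization of the root $o$, and let $Z$ be the tilting martingale of the log-normalization. Expectations refer to the untilted measure.

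Let $X^l$ be $X$ with $m_l$ replaced by $m_l'$. Let $\mathsf G_l$ and $Z^l$ be the Gibbs measure and the tilting martingale with the input $l$ removed, and let $\bar l$ be the parent of $l$. With $u=\theta J_lm_l$ and $u'=\theta J_lm_l'$,
\begin{equation}\label{resample}
X-X^l=\frac{(u-u')\Cov_{\mathsf G_l}(\sigma_o,\sigma_{\bar l})}{(1+u\,\mathsf G_l[\sigma_{\bar l}])(1+u'\,\mathsf G_l[\sigma_{\bar l}])} .
\end{equation}
Put $\tilde X=X-\E[X\mid\F_y]$. By \eqref{four} and \eqref{resample}, both $\tilde X^2$ and $\sum_l(X-X^l)^2$ are $O(v)$ in $L^2$. The inputs are $\F_{y_*-}$-measurable, so $Z_y\to Z_1$ in $L^2$ as $y\uparrow y_*$. We may thus exchange $Z_1$ and $Z_y$ against these quantities at a cost $o(v)$. The Efron--Stein inequality, applied conditionally on $\F_y$, gives
\[
v\le\E[Z_1\tilde X^2]=\E[Z_y\tilde X^2]+o(v)\le\tfrac12\,\E\Big[Z_1\sum_l(X-X^l)^2\Big]+o(v).
\]

By Lemma \ref{lem:rsb}(ii), $Z_1\le e^{2\beta}Z_1^l$. Given the tree, $Z_1^l$ and $\mathsf G_l$ are independent of $(m_l,m_l')$. Insert \eqref{resample}, divide by $v$, and let $y\uparrow y_*$:
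\[
1\le\frac{e^{2\beta}\theta^2}{(1-\theta)^4}\,\E\sum_lZ_1^l\Cov_{\mathsf G_l}(\sigma_o,\sigma_{\bar l})^2=\frac{e^{2\beta}\theta^2}{(1-\theta)^4}\,\kappa^nS_n^\circ .
\]
Here $S_n^\circ$ is the tilted mean square covariance of the ends of a path with $n$ vertices, each having $D''$ inputs. The equality follows by size-biasing the $n$ ancestors of $l$ and replacing each side subtree by an input $T^j\pi=\pi$. The constant does not depend on $n$.

To pass to $S_{n+1}$, attach a new end vertex on each side. Their cavity magnetizations $m_-,m_+$ are independent copies of $T\pi$, and $|m_\pm|<1$. The two new edges change the tilting density by a factor at least $e^{-4\beta}$. They multiply the end-to-end covariance by
\[
\pm\theta^2(1-m_-^2)(1-m_+^2)\,Y^{-2},
\]
where $Y\le4$ is the ratio of the normalizations. So $S_{n+1}\ge c\,S_n^\circ$, with $c>0$ independent of $n$. Since also $S_1>0$, this proves (ii).
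\end{proof}

\begin{proof}[Proof of (iii)]
Theorem \ref{thm:unique} gives $\E m^2>0$. By Proposition \ref{prop:nostep}, the hypothesis of (ii) holds. Combine (i), (ii) and $S_1\le1$.
\end{proof}

\section{Conclusion}

At positive temperature, the cavity equation forces the order parameter of a diluted spin glass to be a diffusion with a deterministic Parisi function. The BSDE of \cite{C2} therefore describes the exact optimum, in its weak formulation. On cubic graphs, on regular graphs of even degree and in the Viana--Bray model, this optimum is unique, it is characterized by local stability, and it is marginally stable in the whole spin glass phase.

Three questions remain open. We have not proved that the optimal magnetization is a functional of its Brownian motions alone. Condition \eqref{C} fails for odd degrees $d\ge5$, where we obtain only Proposition \ref{prop:min}, Theorem \ref{thm:brown} and parts (i) and (ii) of Theorem \ref{thm:marginal}. Finally, our statements concern the solution of the variational problem, and we have not identified $S_n$ with a limit of correlations on finite graphs.

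\end{document}
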